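# A Short Proof of Strong Convergence for a Generalized Equilibrium Problem with a Relaxed Monotone Mapping and a Countable Family of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Marino, and Wang gave a projection method in Hilbert space for finding a solution of a generalized equilibrium problem that is also a common fixed point of countably many nonexpansive mappings. They proved strong convergence, assuming that such a point exists and that the data satisfy certain monotonicity, convexity, continuity, and parameter conditions. We give a short, self-contained proof of their theorem, including the solvability of the subproblem in each iteration. Solvability comes from minimizing a sum of squares on a polytope, and all the estimates for the iteration come from one identity for convex combinations. No KKM lemma, minimax theorem, or weak topology is used. The proof also shows that the underlying closed convex set need not be bounded.

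## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We write $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$, and we call $S$ nonexpansive when it is $1$-Lipschitz. Given $\Phi:C\times C\to\mathbb R$, the equilibrium problem asks for $z\in C$ with $\Phi(z,y)\ge0$ for every $y\in C$; see [1, 2].

For $\lambda>0$, a mapping $A:C\to H$ is $\lambda$-inverse-strongly monotone when

$$\langle x-y,Ax-Ay\rangle\ge\lambda\|Ax-Ay\|^2,\quad\forall x,y\in C.\tag{1.1}$$

The points $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$ form the set $\operatorname{VI}(C,A)$. S. Takahashi and W. Takahashi [3] studied an iteration that combines this variational inequality with an equilibrium problem and a fixed point problem.

Let $\eta:C\times C\to H$, and let $\alpha:H\to\mathbb R$ be positively homogeneous of some degree greater than $1$. Following Fang and Huang [4], we call $T:C\to H$ relaxed $\eta$-$\alpha$ monotone when

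$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y),\quad\forall x,y\in C.\tag{1.2}$$

Wang, Marino, and Wang [5] considered the solution set

$$\operatorname{GEP}(\Phi,T)=\{z\in C:\Phi(z,y)+\langle Tz,\eta(y,z)\rangle+\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.\tag{1.3}$$

For nonexpansive mappings $S_i:C\to C$, put $F=\bigcap_{i\ge1}\operatorname{Fix}(S_i)\cap\operatorname{GEP}(\Phi,T)$. Their method starts from $x_1\in C$ and, for $n\ge1$, determines $u_n\in C$, $y_n$, and $x_{n+1}$ by

$$\begin{gathered}
\Phi(u_n,y)+\langle Tu_n,\eta(y,u_n)\rangle+\langle Ax_n,y-u_n\rangle+\frac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\beta_nS_ix_n+(1-\alpha_n)(1-\beta_n)u_n,\\
C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\qquad D_n=\bigcap_{j=1}^nC_j,\qquad x_{n+1}=P_{D_n}x_1,
\end{gathered}\tag{1.4}$$

where $P_K$ is the metric projection onto $K$. Their main result [5, Theorem 3.1] is that $x_n\to P_Fx_1$ when $C$ is bounded, $F\neq\emptyset$, and the conditions recalled in Sections 2 and 3 hold. Their proof constructs $u_n$ with the KKM lemma and then derives separate estimates for $x_n-y_n$, $Ax_n-Ap$ (with $p\in F$), $x_n-u_n$, and $x_n-S_ix_n$.

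Scheme (1.4) is a shrinking projection method in the sense of Takahashi, Takeuchi, and Kubota [6], and Chancelier [7] gave a general convergence theorem for such methods. Kimura and Takahashi [8] shortened arguments of this kind by first obtaining the limit from the nested sets, using Mosco convergence. For a related scheme, Uba [9] controls all the terms of a convex combination with one uniform convexity inequality, and quotes the existence of the resolvents. One could try to assemble a proof from these ideas and the resolvent theorem of [1, 2]. That would leave the existence of $u_n$ inside a citation. It would also require a continuity condition on $\Phi(x,y)+\langle Tx,\eta(y,x)\rangle$ that is not immediate from the hypotheses.

In this paper, we prove the whole theorem, existence of $u_n$ included, from three short lemmas and one inequality, (3.1). The only results taken for granted are the projection theorem and the fact that a lower semicontinuous function attains its minimum on a compact set.

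The ingredients have classical origins. Lemma 2.2 is Minty's argument [10], which was adapted to relaxed monotone mappings in [4, 5]. Lemma 2.3 is the standard nested-set argument, and the order of our convergence proof follows [8]. Elementary substitutes for the KKM lemma under convexity or monotonicity assumptions appear in [11–13]. The sum of squared positive parts in Lemma 2.4 is borrowed from the work of Brown and von Neumann [14] on symmetric games. Our contribution is the simplified proof that these ideas give when combined.

## 2. Preliminaries

By (1.1), $A$ is $1/\lambda$-Lipschitz and

$$\|(I-rA)x-(I-rA)y\|^2\le\|x-y\|^2-r(2\lambda-r)\|Ax-Ay\|^2,\quad r>0.\tag{2.1}$$

Thus $I-rA$ is nonexpansive for $0<r\le2\lambda$. The projection onto a nonempty closed convex set $K$ satisfies

$$\|z-P_Kx\|^2\le\|z-x\|^2-\|P_Kx-x\|^2,\quad\forall z\in K,\ x\in H.\tag{2.2}$$

If $y=\sum_j\omega_jz_j$ is a finite convex combination and $p\in H$, then expanding $\|(z_j-y)+(y-p)\|^2$ gives

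$$\|y-p\|^2+\sum_j\omega_j\|z_j-y\|^2=\sum_j\omega_j\|z_j-p\|^2.\tag{2.3}$$

In particular, if the $z_j$ are fixed points of a nonexpansive $S:C\to C$, the choice $p=Sy$ gives $Sy=y$. So the closed set $\operatorname{Fix}(S)$ is convex.

The conditions on $\Phi$ are as follows, for all $x,y,z\in C$:

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi((1-t)x+tz,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

*Definition 2.1* (see [4]). We call $T$ $\eta$-hemicontinuous when, for all $x,y\in C$, the function $t\mapsto\langle T((1-t)x+ty),\eta(x,y)\rangle$ on $[0,1]$ is continuous at $0$.

For the rest of this section, $\Phi$ satisfies (A1)–(A4), and $T$ is $\eta$-hemicontinuous and relaxed $\eta$-$\alpha$ monotone. We also assume that, for all $x,y\in C$,

- (B1) $\eta(x,y)+\eta(y,x)=0$;
- (B2) $\langle Tx,\eta(\cdot,y)\rangle$ is convex and lower semicontinuous;
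- (B3) $\alpha(x-y)+\alpha(y-x)\ge0$.

Conditions (B1)–(B3) are among the conditions (i)–(iv) of [5, Lemma 2.6], all of which are assumed in [5, Theorem 3.1]. Set

$$G(x,y)=\Phi(x,y)+\langle Tx,\eta(y,x)\rangle.\tag{2.4}$$

Then $G(x,x)=0$, and $G(x,\cdot)$ is convex and lower semicontinuous. By (B1), the left side of (1.2) is symmetric in $x$ and $y$. It is therefore at least $\frac12(\alpha(x-y)+\alpha(y-x))\ge0$, and so

$$G(x,y)+G(y,x)=\Phi(x,y)+\Phi(y,x)-\langle Tx-Ty,\eta(x,y)\rangle\le0.\tag{2.5}$$

The function $\alpha$ plays no further role.

**Lemma 2.2.** *For $u\in C$ and $v\in H$, the following are equivalent:*

$$G(u,y)+\langle v,y-u\rangle\ge0,\quad\forall y\in C;\tag{2.6}$$

$$G(y,u)\le\langle v,y-u\rangle,\quad\forall y\in C.\tag{2.7}$$

*Proof.* By (2.5), (2.6) implies (2.7). Conversely, assume (2.7), fix $y\in C$, and put $u_t=(1-t)u+ty$ for $0<t<1$. Convexity, (A1), and $\eta(u,u)=0$ give

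$$-\Phi(u_t,u)\le\frac t{1-t}\Phi(u_t,y),\qquad\langle Tu_t,\eta(u_t,u)\rangle\le t\langle Tu_t,\eta(y,u)\rangle.$$

By (B1), the two left sides add up to $-G(u_t,u)$. This is at least $-t\langle v,y-u\rangle$, by (2.7) at $u_t$. Hence

$$0\le\Phi(u_t,y)+(1-t)\big(\langle Tu_t,\eta(y,u)\rangle+\langle v,y-u\rangle\big).$$

As $t\downarrow0$, $\eta$-hemicontinuity and (B1) give $\langle Tu_t,\eta(y,u)\rangle\to\langle Tu,\eta(y,u)\rangle$. Together with (A3), this yields (2.6). $\square$

The next lemma is used twice: to construct $u_n$, and to obtain the limit of $\{x_n\}$.

**Lemma 2.3.** *Let $(K_\nu)$ be a decreasing net of nonempty closed convex subsets of $H$. Let $x\in H$, and suppose that $\rho=\sup_\nu\operatorname{dist}(x,K_\nu)<\infty$. Then $K=\bigcap_\nu K_\nu$ is nonempty and $P_{K_\nu}x\to P_Kx$ in norm.*

*Proof.* For $\nu'\ge\nu$, (2.2) gives

$$\|P_{K_{\nu'}}x-P_{K_\nu}x\|^2\le\rho^2-\operatorname{dist}(x,K_\nu)^2.$$

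The right side decreases to $0$, so the net of projections is Cauchy. Its limit lies in every $K_\nu$ and has distance $\rho$ from $x$. No point of $K$ is closer to $x$ than $\rho$, so the limit is $P_Kx$. $\square$

**Lemma 2.4.** *For $r>0$ and $w\in H$, exactly one point $u=J_rw$ of $C$ satisfies*

$$G(u,y)+\frac1r\langle y-u,u-w\rangle\ge0,\quad\forall y\in C.\tag{2.8}$$

*The mapping $J_r:H\to C$ is nonexpansive.*

*Proof.* Suppose that $u$ and $u'$ solve (2.8) for $w$ and $w'$, respectively. Test each inequality at the other solution, add, and use (2.5). This gives $\|u-u'\|^2\le\langle u-u',w-w'\rangle$, so $\|u-u'\|\le\|w-w'\|$. Only existence remains to be proved.

For $y\in C$, define a convex lower semicontinuous function on $C$ by

$$h_y(u)=G(y,u)+\frac1r\langle u-y,u-w\rangle.$$

By Lemma 2.2 with $v=(u-w)/r$, we need a point $u\in C$ with $h_y(u)\le0$ for all $y\in C$.

First take finitely many points $y_1,\dots,y_m\in C$, and write $h_i=h_{y_i}$. Let $u$ minimize the lower semicontinuous function

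$$q=\sum_{i=1}^m\big(\max\{h_i,0\}\big)^2$$

on the compact set $\operatorname{co}\{y_1,\dots,y_m\}$. We claim that $q(u)=0$. Suppose not, and put

$$\mu_i=\max\{h_i(u),0\},\qquad s=\sum_i\mu_i>0,\qquad z=\frac1s\sum_i\mu_iy_i.$$

Since $\sum_i\mu_i(z-y_i)=0$, convexity and (2.5) give

$$\sum_i\mu_ih_i(z)=\sum_i\mu_iG(y_i,z)\le\frac1s\sum_{i,j}\mu_i\mu_jG(y_i,y_j)\le0.\tag{2.9}$$

For $0<t<1$ we have $h_i((1-t)u+tz)\le(1-t)\mu_i+th_i(z)$. Hence, by (2.9),

$$q((1-t)u+tz)\le\sum_i\big((1-t)\mu_i+th_i(z)\big)^2\le(1-t)^2q(u)+t^2\sum_ih_i(z)^2.$$

The right side is less than $q(u)$ for small $t$, a contradiction. This proves the claim.

Thus, for every finite $Y\subset C$, the closed convex set $K_Y=\{u\in C:h_y(u)\le0,\ \forall y\in Y\}$ is nonempty. Fix $y_0\in C$. The set $K_{\{y_0\}}$ is bounded. This is trivial when $C$ is bounded. In general, choose $\delta>0$ so that $G(y_0,\cdot)\ge-1$ at points of $C$ within distance $\delta$ of $y_0$. Convexity then gives $G(y_0,u)\ge-1-\|u-y_0\|/\delta$ on $C$, so $h_{y_0}(u)>0$ when $\|u\|$ is large.

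Lemma 2.3 now applies to the sets $K_Y$ with $y_0\in Y$, where the finite sets $Y$ are ordered by inclusion. Any point of their intersection solves (2.8). $\square$

## 3. Main Results

The following statement contains [5, Theorem 3.1].

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\Phi$ satisfy (A1)–(A4). Let $T:C\to H$ be $\eta$-hemicontinuous and relaxed $\eta$-$\alpha$ monotone, with (B1)–(B3). Let $A:C\to H$ be $\lambda$-inverse-strongly monotone, let $S_1,S_2,\ldots:C\to C$ be nonexpansive, and suppose that $F=\bigcap_{i\ge1}\operatorname{Fix}(S_i)\cap\operatorname{GEP}(\Phi,T)\ne\emptyset$. Assume that, for some constants $a,c,d$ and all $n\ge1$,*

$$1=\alpha_0>\alpha_1>\alpha_2>\cdots>0,\qquad0<c\le\beta_n\le d<1,\qquad0<a\le\lambda_n\le2\lambda.$$

*Then $F$ is closed and convex. For every $x_1\in C$, scheme (1.4) is well defined and $x_n\to P_Fx_1$ strongly. In particular, if $x_1=0\in C$, the limit is the element of $F$ of least norm.*

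*Proof.* There are three steps.

*Step 1. $F$ is closed and convex, the scheme is well defined, and $F\subset D_n$ for all $n$.*

By (2.1) and Lemma 2.4, $R_n=J_{\lambda_n}(I-\lambda_nA)$ is a nonexpansive self-mapping of $C$. By (2.8), $\operatorname{Fix}(R_n)=\operatorname{GEP}(\Phi,T)$, so $F$ is closed and convex. Also by (2.8), the first line of (1.4) says exactly that $u_n=R_nx_n$.

Suppose that $x_1,\dots,x_n\in C$ have been constructed, and let $p\in F$. The point $y_n$ is a convex combination of $x_n,S_1x_n,\dots,S_nx_n$, and $u_n$. Each of these points is within distance $\|x_n-p\|$ of $p$. So (2.3) and the bounds on the parameters give

$$\|y_n-p\|^2+c\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\|S_ix_n-y_n\|^2+(1-\alpha_1)(1-d)\|u_n-y_n\|^2\le\|x_n-p\|^2.\tag{3.1}$$

In particular, $F\subset C_n$. The set $C_n$ is closed and convex, because it is cut out of $C$ by the affine inequality $2\langle z,x_n-y_n\rangle\le\|x_n\|^2-\|y_n\|^2$. By induction, $D_n$ is a closed convex set containing $F$, and $x_{n+1}$ is defined.

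*Step 2. The sequences $\{x_n\}$, $\{u_n\}$, and $\{S_ix_n\}$, for each fixed $i$, have a common limit.*

Put $D=\bigcap_nD_n\supset F$. Since $\operatorname{dist}(x_1,D_n)\le\operatorname{dist}(x_1,F)$, Lemma 2.3 gives $x_n\to x^*:=P_Dx_1$. Since $x^*\in C_n$, we have $\|y_n-x^*\|\le\|x_n-x^*\|$, so $y_n\to x^*$ too. Therefore $\|x_n-p\|^2-\|y_n-p\|^2\to0$. The coefficients in (3.1) are positive and do not depend on $n$, so $u_n\to x^*$ and $S_ix_n\to x^*$ for each $i$.

*Step 3. $x^*=P_Fx_1$.*

By continuity, $S_ix^*=x^*$ for every $i$. Put $v_n=Ax_n+(u_n-x_n)/\lambda_n$. Since $A$ is continuous and $\lambda_n\ge a$, we have $v_n\to Ax^*$. The first line of (1.4) and Lemma 2.2 give $G(y,u_n)\le\langle v_n,y-u_n\rangle$ for all $y\in C$. By lower semicontinuity,

$$G(y,x^*)\le\langle Ax^*,y-x^*\rangle,\quad\forall y\in C.$$

Lemma 2.2 now shows that $x^*\in\operatorname{GEP}(\Phi,T)$, so $x^*\in F$. As $F\subset D$ and $x^*$ is the point of $D$ nearest to $x_1$, it follows that $x^*=P_Fx_1$. $\square$

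**Corollary 3.2.** *In Theorem 3.1, let all the $S_i$ equal one mapping $S$, so that*

$$y_n=\alpha_nx_n+(1-\alpha_n)\beta_nSx_n+(1-\alpha_n)(1-\beta_n)u_n.$$

*Then the condition on $\{\alpha_n\}_{n\ge1}$ can be replaced by $\alpha_n\in[0,1]$ and $\limsup_n\alpha_n<1$. If $A\equiv0$, the upper bound on $\lambda_n$ can also be omitted.*

*Proof.* In place of (3.1), identity (2.3) gives

$$\|y_n-p\|^2+(1-\alpha_n)\big(c\|Sx_n-y_n\|^2+(1-d)\|u_n-y_n\|^2\big)\le\|x_n-p\|^2.$$

Since $\liminf_n(1-\alpha_n)>0$, the three steps go through as before. The upper bound on $\lambda_n$ was used only to make $I-\lambda_nA$ nonexpansive. $\square$

**Corollary 3.3.** *Let $C$, $A$, $S$, and the parameters be as in Corollary 3.2, and suppose that $F=\operatorname{Fix}(S)\cap\operatorname{VI}(C,A)\ne\emptyset$. If the first line of (1.4) is replaced by $u_n=P_C(x_n-\lambda_nAx_n)$, then $x_n\to P_Fx_1$ strongly.*

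*Proof.* Apply Corollary 3.2 with $\Phi$, $T$, $\eta$, and the function $\alpha$ all zero. Then $J_r=P_C$ and $\operatorname{GEP}(\Phi,T)=\operatorname{VI}(C,A)$. $\square$

*Remark 3.4.* We close with two comparisons with [5].

(i) Theorem 3.1 omits four hypotheses of [5, Theorem 3.1]: boundedness of $C$, weak lower semicontinuity of $\alpha$, lower semicontinuity of $\langle Tx,\eta(y,\cdot)\rangle$, and $\sup_n\lambda_n<2\lambda$.

(ii) The existence statements in [5, Lemmas 2.5 and 2.6] do not assume (A3), and they fail without it. Take $C=[-1,1]\subset\mathbb R$, let $T$, $\eta$, and $\alpha$ vanish, and put $\Phi(x,y)=g(x)(y-x)$, where $g=1$ on $[0,1]$ and $g=-1$ on $[-1,0)$. Conditions (A1), (A2), and (A4) hold. For $r=1$ and $w=0$, inequality (2.8) reads $(g(u)+u)(y-u)\ge0$. It fails at $y=-1$ if $u\ge0$, and at $y=1$ if $u<0$. The main theorem of [5] does assume (A3), so Lemma 2.4 supplies the existence that it needs.
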